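# Query Bounds for Top-K Influence Maximization Under General Submodular Diffusion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Top-K influence maximization asks for a seed set of bounded size that maximizes the sum of the $K$ largest infection probabilities among the other nodes of an $n$-node network. In classical influence maximization, submodular infection probabilities and a way to evaluate them suffice for a constant-factor approximation. We ask for which $K$ this remains true. In our model, one query returns the exact infection probability of every node under one seed set. These probabilities are arbitrary monotone submodular functions, computation is free, and ratios are worst case over seed budgets.

With $n^C$ queries and $n\ge K^{5(C+3)^2}$, we show that the optimal ratio is $(1+o(1))K/C$ as $C$ and $K/C$ grow. For fixed $C\ge3$ and every $K$, the optimal ratio is polynomially related to $\min\{K,n/K\}$. Hence polynomially many queries give a constant factor exactly when this minimum is bounded. Beating the ratio $n^{\varepsilon}$ for all $K$, with $\varepsilon$ a small constant, takes $n^{2^{\Omega(1/\varepsilon)}}$ queries. The lower bounds are unconditional. They use two-layer submodular threshold models and make no claim about the independent cascade or linear threshold special cases.

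**KEYWORDS:** influence maximization, query complexity, submodular functions, low-degree testing

## 1 INTRODUCTION

Influence maximization (IM) seeks a small set of seed nodes that infects as many nodes as possible in expectation [7]. Its main guarantee needs very little from the diffusion model. If the expected spread is monotone submodular, greedy selection achieves the ratio $e/(e-1)$ by evaluating it on polynomially many sets [13], and no better constant is possible with polynomially many evaluations [12]. This covers all submodular threshold models [11], and later work studies how to obtain the guarantee from few simulations or observed cascades [14, 15].

Chakraborty, Ranu, Mantri and De [3] introduced a capacity $K$, so that only the $K$ largest infection probabilities count. They showed that this objective need not be submodular, and gave a greedy algorithm whose guarantee has an additive loss. They also proposed replacing fixed diffusion rules by a learned model in which each node's infection probability is monotone submodular. Together, these two proposals raise a question. *If we know only that each infection probability is monotone submodular, how many evaluations of the model are needed to maximize top-K influence?*

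Known hardness results do not answer it. The problem contains bipartite densest $k$-subgraph, for which strong conditional lower bounds on running time are known [8, 9], but $n$ singleton queries reveal those instances completely. Query lower bounds for maxima of additive functions [10] rely on concealing the individual functions, whereas we can see every node's probability. To our knowledge, the only unconditional bound available in this setting was the constant $e/(e-1)$ inherited from [12].

### 1.1 Our contributions

All results below are worst case over general submodular models and seed budgets, and they count queries only.

**A sharp trade-off for small capacities.** For $3\le C\le K$ and $n\ge K^{5(C+3)^2}$, the best ratio with $n^C$ queries lies between
$$\frac{K}{C+3}\qquad\text{and}\qquad \frac{K}{C-2}+26\sqrt{\frac{K}{C-2}}.$$
Thus each further factor of $n$ in the number of queries lets the seeds serve about one more of the $K$ optimal nodes.

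**A characterization over all capacities.** Polynomially many queries achieve a constant ratio if and only if $\min\{K,n/K\}$ is bounded. They achieve the ratio $n^{o(1)}$ if and only if this minimum is $n^{o(1)}$.

**Superpolynomial query budgets.** For suitable $K$, quasi-polynomially many queries still lose a factor $n^{\Omega(1/\log\log n)}$.

Our hard instances combine a variant of the matroids of Balcan and Harvey [2] with two consistency tests for polynomials. The first compares rows with columns of a bivariate polynomial. Related constructions appear in tensor code testing [4] and parameterized hardness [6], and our analysis of it is self-contained. The second compares lines with points and uses the theorem of Arora and Sudan [1].

## 2 PRELIMINARIES

We describe the diffusion models, the objective and the query model. Logarithms are in base 2.

### 2.1 Information diffusion

Let $G=(V,E)$ be a directed graph with $n$ nodes, and let $N(u)$ be the set of in-neighbors of $u$. A *submodular model* specifies, for each node $u$, a monotone submodular function $p(u;\cdot):2^V\to[0,1]$. The value $p(u;S)$ is the probability that the seed set $S$ infects $u$, and it equals 1 when $u\in S$.

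Our lower bounds use the general threshold model [7, 11] on a graph whose edges all go from *sources* to *targets*. Each target $y$ has a monotone submodular activation function $\phi_y:2^{N(y)}\to[0,1]$ with $\phi_y(\emptyset)=0$. It draws an independent uniform threshold in $[0,1]$ and is infected when $\phi_y$, evaluated on its infected in-neighbors, reaches that threshold. Therefore
$$p(y;S)=\min\{1,\ \mathbf 1[y\in S]+\phi_y(S\cap N(y))\},$$
which is monotone submodular. Other nodes are infected only if seeded.

### 2.2 Top-K influence maximization

Given weights $w_u\ge0$, a seed budget $b\ge 1$ and a capacity $1\le K\le n$, the problem of [3] is to maximize
$$F_K(S)=\max_{I\subseteq V\setminus S,\ |I|\le K}\ \sum_{u\in I}w_u\,p(u;S)\qquad\text{subject to } |S|\le b. \tag{1}$$
We write $\mathrm{OPT}$ for the optimal value.

### 2.3 Our goal

We aim to determine the following quantity.

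**Definition 1.** *An algorithm is given $G$, the weights, $b$ and $K$. A query is any set $S\subseteq V$, and its answer is the exact vector $(p(u;S))_{u\in V}$. The algorithm has ratio $\alpha\ge1$ if, on every instance with a submodular model, it outputs a feasible $S$ with $F_K(S)\ge\mathrm{OPT}/\alpha$ with probability at least $1/2$. Let $R(n,K,Q)$ be the infimum ratio, for $n$ nodes and capacity $K$, over adaptive randomized algorithms that make at most $Q$ queries.*

On the two-layer models of Section 2.1, one query is enough to simulate any number of cascades from $S$. Our lower bounds therefore also cover Monte Carlo methods, including the algorithm of [3] when it is run on these models.

## 3 QUERY COMPLEXITY OF TOP-K INFLUENCE

We first give an algorithm and then state the lower bounds. Appendix A contains all proofs.

### 3.1 Upper bounds

For $J\subseteq V$, put $g_J(S)=\sum_{u\in J}w_u\,p(u;S)$. This function is monotone submodular, so the difficulty in (1) lies in finding the right $K$ nodes. Algorithm 1 tries groups of at most $r$ nodes and then divides the seed budget among several groups. Dividing the budget avoids the usual loss of $1-1/e$, and a random coloring keeps seeds apart from the nodes being counted.

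> **Algorithm 1: SplitGreedy**
>
> **Require:** budget $b$, capacity $K$, group size $r$, number of colors $t$.
>
> 1. Give each node one of $t$ colors, independently and uniformly.
> 2. For each color class $U$ and nonempty $J\subseteq U$ with $|J|\le r$, run greedy for $g_J$ on the ground set $V\setminus U$. For $0\le j\le b$, record the set $S_{J,j}$ held after $j$ steps and its value. If the ground set runs out, later steps add nothing.
> 3. Choose disjoint groups $J_1,\dots,J_s$ from one class, of total size at most $K$, and integers $j_i\ge0$ with $\sum_i j_i\le b$, to maximize $\sum_i g_{J_i}(S_{J_i,j_i})$.
> 4. **Return** $\bigcup_i S_{J_i,j_i}$.

Step 3 makes no queries, although it may take exponential time.

**Theorem 2.** *Let $1\le r\le K\le n$ be integers and $k=K/r$. Then $R(n,K,n^{r+2})\le k+26\sqrt k$. Moreover, $R(n,K,n^3)\le 13n/K$.*

### 3.2 Lower bounds

Every lower bound below holds already for two-layer threshold models with unit node weights, in which each activation function is a scaled matroid rank function.

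**Small capacities.** When $n$ is large relative to $K$, Algorithm 1 is asymptotically optimal, including its leading constant.

**Theorem 3.** *For integers $C,K\ge1$ and $n\ge K^{5(C+3)^2}$,*
$$R(n,K,n^C)\ge \frac{K}{C+3}.$$

Combining this with Theorem 2 for $r=C-2$ gives $R(n,K,n^C)=(1+o(1))K/C$ in this range, as $C\to\infty$ and $K/C\to\infty$.

**All capacities.** Theorem 2 gives a constant ratio when $K=O(1)$ or $K=\Omega(n)$. These are the only such cases.

**Theorem 4.** *For every integer $C\ge3$ there is $c>0$ such that, for all $1\le K\le n$ and $\kappa=\min\{K,n/K\}$,*
$$c\,\kappa^{c}\le R(n,K,n^C)\le 27\kappa .$$

**Larger query budgets.** For the worst capacity, additional queries help very slowly.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. If $n\ge4$ and $\log n\le\alpha\le n^c$, then for some $K$,*
$$R(n,K,Q)\ge\alpha,\qquad\text{where } Q=n^{2^{c\log n/\log\alpha}}.$$

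For fixed $0<\varepsilon\le c$ and large $n$, a ratio below $n^\varepsilon$ for all $K$ thus needs more than $n^{2^{c/\varepsilon}}$ queries. Quasi-polynomially many queries leave a ratio of $n^{\Omega(1/\log\log n)}$, and a polylogarithmic ratio needs $\exp(n^{\Omega(1/\log\log n)})$ queries.

## 4 DESIGN OF THE HARD INSTANCES

### 4.1 Overview

Given the optimal targets, greedy finds good seeds. Given the optimal seeds, one query finds the targets. A hard instance must therefore hide both, even though its graph is public.

We use a graph containing very many densely connected pairs of source and target sets. In a *null model*, the activation functions saturate early on every such pair. In a *planted model*, this saturation is removed for one secret pair. Each query tests only a few secrets. The main task is to show that the null model has no good solution at all, including solutions unrelated to the intended pairs.

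### 4.2 Activation functions

Fix a finite set $N$ and a positive integer $B$. A *block system with cap $B$* is a finite indexed family of sets $A_j\subseteq N$ with integer prices $1\le\rho_j\le B$, such that
$$|A_i\cap A_j|\le \frac{\rho_i\rho_j}{4B}\qquad\text{for } i\ne j. \tag{2}$$
For an index set $J$, write $A(J)=\bigcup_{j\in J}A_j$ and $\rho(J)=\sum_{j\in J}\rho_j$. Following the construction of Balcan and Harvey [2], define
$$\Phi(T,J)=|T\cup A(J)|-\sum_{j\in J}\big(|A_j|-\rho_j\big),\qquad f(T)=\min\Big\{B,\ \min_{J:\ \rho(J)\le4B}\Phi(T,J)\Big\}. \tag{3}$$
Let $f^{(j)}$ be the function obtained in the same way after deleting block $j$.

**Lemma 6.** *Every block system has the following properties.*

1. *The functions $f$ and $f^{(j)}$ are matroid rank functions.*
2. *$f(T)\le\rho(J)+|T\setminus A(J)|$ for all $T$ and $J$.*
3. *If $|A_j|\ge B$, then $f^{(j)}(A_j)=B$.*
4. *For each $T$, at most $2B$ indices $j$ satisfy $f^{(j)}(T)\ne f(T)$.*

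### 4.3 Hiding a solution

**Definition 7.** *A scheme consists of a two-layer graph with sources $X$ and targets $Y$, positive integers $b,K_0,B$, and a set $Z$ of secrets, with the following data.*

- *Each $z\in Z$ has sets $S_z\subseteq X$ and $I_z\subseteq Y$ of sizes $b$ and $K_0$, with $|S_z\cap N(y)|=B$ for all $y\in I_z$.*
- *Each target $y$ has a block system on $N(y)$ with cap $B$. It includes the block $S_z\cap N(y)$, indexed by $z$, whenever $y\in I_z$. Other blocks are allowed.*

*Write $f_y(S)$ for the function (3) of target $y$, evaluated at $S\cap N(y)$. The scheme has gap $\Gamma$ if*
$$\sum_{y\in I}f_y(S)\le \frac{BK_0}{\Gamma}\qquad\text{for all } S\subseteq X,\ I\subseteq Y \text{ with } |S|\le b,\ |I|\le K_0. \tag{4}$$

**Lemma 8.** *Consider a scheme with gap $\Gamma$. Let $K\ge K_0$, $t=\lfloor K/K_0\rfloor$ and $n\ge\max\{K,\ |X|+t|Y|\}$. If $Q\ge1$ and $8B|Y|Q<|Z|$, then $R(n,K,Q)\ge\Gamma/2$. If also $K=K_0$, then $R(n,K,Q)\ge\Gamma$.*

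### 4.4 Two schemes from polynomials

**Rows and columns.** In the first scheme, a secret is a bivariate polynomial of degree less than $r$ in each variable. A source proposes a column of its table and a target proposes a row. They are adjacent when they agree at their crossing. Since $r$ rows determine the polynomial, a source that serves $r$ targets in distinct rows lies in a block determined by those targets.

**Proposition 9.** *For integers $K_0>r\ge4$ and $n_0\ge K_0^{5r^2}$, there is a scheme with this $K_0$, gap $K_0/r$, $|X|+|Y|\le n_0$ and $|Z|>8B|Y|\,n_0^{r-3}$.*

**Lines and points.** In the second scheme, a secret is an $m$-variate polynomial. A source proposes its restriction to a line and a target proposes its value at a point. This gives many more secrets, and it lets the capacity be a large fraction of the targets.

**Proposition 10.** *There is an absolute constant $c_1\ge1$ with the following property. For integers $m\ge2$ and $d\ge1$, a real $\Gamma\ge2$ and a prime $q\ge(d\Gamma)^{c_1}$, there is a scheme with gap $\Gamma$ and*
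$$|X|\le q^{2m+d},\qquad |Y|=q^{m+1},\qquad K_0=q^m,\qquad B\le q^m,\qquad |Z|=q^{\binom{m+d}{d}}.$$

Its proof uses the following weak form of the line–point test. Theorems 2 and 3 do not depend on it.

**Theorem 11 (Arora and Sudan [1]; see also [5]).** *There is an absolute constant $c_0\ge1$ with the following property. Let $m\ge2$, $d\ge1$, $0<\sigma\le1/2$, and let $q\ge(d/\sigma)^{c_0}$ be prime. Let $h:\mathbb F_q^m\to\mathbb F_q$, and for each affine line $\ell$ let $g_\ell$ be a polynomial on $\ell$ of degree at most $d$. Suppose that $g_\ell(a)=h(a)$ with probability at least $\sigma$, for a uniform line $\ell$ and a uniform point $a\in\ell$. Then some polynomial of total degree at most $d$ agrees with $h$ on at least a $\sigma^{c_0}$ fraction of $\mathbb F_q^m$.*

## 5 CONCLUSION

For general submodular models and polynomially many queries, the constant-factor guarantee of classical IM extends to the top-K objective exactly when $K$ is bounded or is a constant fraction of $n$. When $K$ is small relative to $n$, we determined the trade-off between queries and ratio asymptotically. Any better guarantee must use additional structure of the diffusion model. For capacities such as $K=\sqrt n$, our bounds do not determine the exponent of the optimal ratio. In particular, we do not know whether that exponent stays bounded away from zero as $C$ grows.

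## A PROOF OF TECHNICAL RESULTS

### A.1 Proof of Theorem 2

Let $(S^*,I^*)$ attain $\mathrm{OPT}$, which we may assume is positive. Order $S^*$. For $v\in S^*$ and $u\in I^*$, let $\Delta(v,u)\ge0$ be the marginal gain of $v$ for $g_{\{u\}}$, given the elements that precede $v$. These gains sum to at most $\mathrm{OPT}$. By submodularity, deleting a set $T$ from $S^*$ lowers $g_{\{u\}}(S^*)$ by at most $\sum_{v\in T}\Delta(v,u)$.

For a color class $U$, let $W_U=g_{I^*\cap U}(S^*\setminus U)$. Since $S^*$ and $I^*$ are disjoint, each pair $(v,u)$ shares a color with probability $1/t$. By Markov's inequality, with probability at least $1/2$,
$$\sum_U W_U\ge(1-2/t)\,\mathrm{OPT}. \tag{5}$$
Assume that (5) holds.

For a nonnegative monotone submodular function, $j\ge1$ greedy steps obtain at least the fraction
$$1-(1-1/b)^j\ \ge\ \frac{j}{b+j-1}$$
of the best value of a set of size at most $b$ [13]. The displayed inequality is Bernoulli's inequality for $b>1$ and is immediate for $b=1$.

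Fix $U$ and split $I^*\cap U$ into $s=s_U=\lceil|I^*\cap U|/r\rceil$ groups of size at most $r$. Suppose $s\ge1$. Split $b$ into $s$ integers, each equal to $\lfloor b/s\rfloor$ or $\lceil b/s\rceil$, and assign them to the groups in uniformly random order. A group $J$ that receives $j$ steps has $j-1\le b/s$, so
$$g_J(S_{J,j})\ge\frac{j}{b+b/s}\ g_J(S^*\setminus U).$$
The mean of $j$ is $b/s$. Hence some choice in Step 3 has value at least $W_U/(s_U+1)$. This is also true when $s_U=0$, since then $W_U=0$.

The returned seeds avoid the chosen color class. By monotonicity, their $F_K$ value is at least the value found in Step 3. Since $\sum_U(s_U+1)\le k+2t$, this value is at least $(1-2/t)\mathrm{OPT}/(k+2t)$. With $t=\lceil\sqrt k\rceil+2$, the ratio is at most
$$(k+2\sqrt k+6)(1+2/\sqrt k)\le k+26\sqrt k.$$
There are at most $n^r$ groups, and each greedy run makes at most $n^2$ queries.

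For the second bound, take $t=4$. For each nonempty class $U$, run $b$ greedy steps for $g_U$ on $V\setminus U$, and return the resulting set with the largest $F_K$. This takes at most $n^3$ queries. By (5), some run ends with $g_U(S)\ge(1-1/e)\mathrm{OPT}/8\ge\mathrm{OPT}/13$. For that run, $F_K(S)\ge(K/n)\,g_U(S)$. ∎

### A.2 Proof of Lemma 6

If $\rho(J)\le4B$, then (2) gives
$$0\le\sum_{j\in J}|A_j|-|A(J)|\le\sum_{\{i,j\}\subseteq J,\ i\neq j}|A_i\cap A_j|\le\frac{\rho(J)^2}{8B}\le\frac{\rho(J)}2 .$$
Consequently,
$$|T\setminus A(J)|+\rho(J)/2\ \le\ \Phi(T,J)\ \le\ |T\setminus A(J)|+\rho(J). \tag{6}$$
In particular, if $f(T)<B$, then every minimizing $J$ has $\rho(J)<2B$.

*Part 1.* The function $f$ is monotone and integer valued, and $0\le f(T)\le|T|$. It remains to prove
$$f(T_1)+f(T_2)\ge f(T_1\cup T_2)+f(T_1\cap T_2).$$
If $f(T_1)=B$ or $f(T_2)=B$, this follows from monotonicity and $f\le B$. Otherwise take minimizers $J_1$ and $J_2$. Their union and intersection both have price at most $4B$, so both are allowed in (3). As a function of the pair $(T,J)$, $\Phi$ is a coverage function minus a modular function, and is therefore submodular. Thus
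$$f(T_1)+f(T_2)\ge\Phi(T_1\cup T_2,J_1\cup J_2)+\Phi(T_1\cap T_2,J_1\cap J_2),$$
which gives the claim. Deleting a block preserves (2), so the same proof covers $f^{(j)}$.

*Part 2.* Use (6) if $\rho(J)\le4B$, and use $f\le B$ otherwise.

*Part 3.* Let $j\notin J$ and $\rho(J)\le4B$. By (2) and $\rho_j\le B$, we have $|A_j\cap A(J)|\le\rho(J)/4$. Then (6) gives $\Phi(A_j,J)\ge|A_j|\ge B$.

*Part 4.* We always have $f\le f^{(j)}\le B$, so no deletion matters when $f(T)=B$. Otherwise fix a minimizer $J$. Deleting a block outside $J$ leaves the value unchanged, and $|J|\le\rho(J)<2B$. ∎

### A.3 Proof of Lemma 8

Replace each target by $t$ copies and add isolated nodes to reach $n$ nodes. Use unit weights and seed budget $b$. In the null model, every copy of $y$ has activation function $f_y/B$. In model $z$, the copies of each $y\in I_z$ use $f_y^{(z)}/B$ instead. All these models have the same graph, and they are submodular by Lemma 6(1).

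In model $z$, Lemma 6(3) shows that $S_z$ infects $tK_0$ targets with probability 1. Hence $\mathrm{OPT}\ge tK_0$.

Now consider a feasible $S$ in the null model. Seeds outside $X$ infect no other node. By (4), the $tK_0$ largest values of $f_y(S)/B$ over the target copies have average at most $1/\Gamma$. Since $K\ge tK_0$, it follows that $F_K(S)\le K/\Gamma$.

Fix the random choices of an algorithm and run it on the null model. Its queries and its output form at most $Q+1\le2Q$ sets. By Lemma 6(4), at most $2B|Y|$ secrets change the answer on any one set. So fewer than half of the secrets change the answer on any of these sets. For every other secret $z$, the run on model $z$ is identical, and its output has value at most $K/\Gamma$ in that model.

Averaging over the random choices, there is a secret $z$ for which the output has value at most $K/\Gamma$ with probability greater than $1/2$. The ratio is therefore at least $\Gamma tK_0/K$. This is at least $\Gamma/2$, and it equals $\Gamma$ when $K=K_0$. ∎

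### A.4 Proof of Proposition 9

Write $K=K_0$, so $K\ge5$. By Bertrand's postulate, choose a prime $q\in[u/2,u]$, where $u=(n_0/2)^{1/(r+1)}$. Since $5r^2/(r+1)\ge4r$, we have
$$q\ge K^{4r}/4\ge K^{3r}\ge36rK^{2r},\qquad 2q^{r+1}\le n_0\le2^{r+2}q^{r+1}\le q^{r+2}. \tag{7}$$

**The graph.** Let $\mathcal P$ be the set of univariate polynomials over $\mathbb F_q$ of degree less than $r$. Fix a set $H\subseteq\mathbb F_q$ of $K$ rows, and let
$$X=\mathbb F_q\times\mathcal P,\qquad Y=H\times\mathcal P.$$
The source $(a,g)$ lies in column $a$, and the target $(i,h)$ lies in row $i$. They are adjacent if $g(i)=h(a)$.

The secrets are the $q^{r^2}$ bivariate polynomials $P$ of degree less than $r$ in each variable. Put $b=B=q$ and
$$S_P=\{(a,P(\cdot,a)):a\in\mathbb F_q\},\qquad I_P=\{(i,P(i,\cdot)):i\in H\}.$$
Every source in $S_P$ is adjacent to every target in $I_P$. By (7), $|X|+|Y|\le n_0$ and
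$$8B|Y|\,n_0^{r-3}\le 8Kq^{r+1}q^{(r+2)(r-3)}=8Kq^{r^2-5}<|Z|.$$

**The blocks.** A target $y$ has the secret block $S_P$ for each $P$ with $y\in I_P$. For each column, it also has a column block, consisting of its in-neighbors in that column. All blocks have price
$$\rho=\lceil2\sqrt{rq}\rceil\le3\sqrt{rq}\le q.$$
Distinct secrets coincide on fewer than $r$ columns, because some coefficient of their difference is a nonzero polynomial of degree less than $r$ in the column variable. A secret block and a column block share one source, and column blocks are disjoint. Every intersection thus has size at most $r\le\rho^2/(4B)$, which proves (2).

**The gap.** Fix $S$ and $I$ with $|S|\le q$ and $|I|\le K$. Call a column $a$ *bad* if $I$ contains distinct targets $(i,h)$ and $(i,h')$ in the same row with $h(a)=h'(a)$. There are at most $(r-1)\binom K2\le K^{r-1}$ bad columns. Call a source *rich* if it has at least $r$ neighbors in $I$.

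Let $y\in I$, and let $(a,g)\in N(y)$ be a rich source whose column is not bad. Its neighbors in $I$ lie in distinct rows. Choose $r$ of them, $(i_1,h_1),\dots,(i_r,h_r)$, including $y$. Lagrange interpolation gives a unique secret $P$ with $P(i_j,\cdot)=h_j$ for all $j$. In particular, $y\in I_P$. The polynomials $g$ and $P(\cdot,a)$ agree at $i_1,\dots,i_r$, so they are equal. Hence $(a,g)\in S_P$.

For fixed $y$, this secret is determined by the other $r-1$ chosen targets, so at most $K^{r-1}$ secrets arise. Together with the bad columns, at most $2K^{r-1}$ blocks of $y$ cover all its rich in-neighbors. Apply Lemma 6(2) to these blocks and sum over $y\in I$. Each source that is not rich is counted at most $r-1$ times. Using (7),
$$\sum_{y\in I}f_y(S)\le 2K^r\rho+(r-1)q\le6K^r\sqrt{rq}+(r-1)q\le rq.$$
This is (4) with $\Gamma=K/r$. ∎

### A.5 Proof of Proposition 10

Set
$$\epsilon=\frac1{3\Gamma},\qquad \Lambda=\lceil2/\epsilon\rceil,\qquad \eta=\frac{\epsilon}{4\Lambda},\qquad \sigma=\frac{\eta^3}2,\qquad \theta=\sigma^{c_0},\qquad \delta=\frac{\eta\theta}8 .$$
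Both $1/\sigma$ and $1/\delta$ are at most a fixed power of $\Gamma$. For a large enough absolute $c_1$, we therefore have
$$q\ge(d/\sigma)^{c_0}\qquad\text{and}\qquad q\ge100d/\delta^5. \tag{8}$$
Since $\delta\le\min\{\epsilon,\eta,\theta\}$, the second inequality implies all the other size conditions on $q$ used below.

We need two elementary facts.

*Fact 1.* If events each have probability at least $\beta>0$, and their pairwise intersections have probability at most $\beta^2/4$, then there are at most $2/\beta$ of them. Otherwise $s=\lceil2/\beta\rceil$ of them would have a union of probability at least $s\beta(1-(s-1)\beta/8)\ge3/2$.

*Fact 2.* For a real function $\psi$ on $\mathbb F_q^m$, let $\bar\psi(\ell)$ be its average on the line $\ell$. For a uniform line, $\bar\psi$ has mean $\mathbb E\psi$ and variance at most $\mathbb E[\psi^2]/q$. Indeed, two random distinct points of a uniform line form a uniform pair of distinct points, so their values have nonpositive covariance.

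**The graph.** A source is a pair $(\ell,g)$, where $\ell$ is an affine line in $\mathbb F_q^m$ and $g$ is a polynomial on $\ell$ of degree at most $d$. A target is a pair $(a,v)\in\mathbb F_q^m\times\mathbb F_q$. They are adjacent if $a\in\ell$ and $g(a)=v$.

Let $B=(q^m-1)/(q-1)$ be the number of lines through a point, and let $b=q^{m-1}B$ be the number of lines. Put $K_0=q^m$, so that $BK_0=qb$. The secrets are the polynomials $P$ of total degree at most $d$, with
$$S_P=\{(\ell,P|_\ell):\ell\text{ a line}\},\qquad I_P=\{(a,P(a)):a\in\mathbb F_q^m\}.$$
The stated sizes follow directly.

**The blocks.** At a target $y=(a,v)$, each secret block has price $\lceil\delta B\rceil\le2\delta B$. For each line through $a$, there is also a line block of price $\lceil4/\delta\rceil\le5/\delta$, consisting of all in-neighbors of $y$ on that line. All prices are at most $B$.

Line blocks are disjoint. A line block meets a secret block in one source, which satisfies (2). Now let $P\ne P'$ both take the value $v$ at $a$. The polynomial $(P-P')(a+\cdot)$ has a nonzero homogeneous component of degree between 1 and $d$. This component vanishes on the direction of every line through $a$ on which $P$ and $P'$ coincide. By the Schwartz–Zippel lemma, the number of such lines is at most
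$$\frac{dq^{m-1}-1}{q-1}\le\frac{dB}{q}\le\frac{\delta^2B}4 .$$
This proves (2).

**Targets that form the graph of a function.** Fix $S\subseteq X$ with $|S|\le b$. We first show that every $h:\mathbb F_q^m\to\mathbb F_q$ satisfies
$$\sum_a f_{(a,h(a))}(S)\le4\eta\,qb. \tag{9}$$

Let $\mathcal L$ be the set of secrets that agree with $h$ on at least a $\theta/2$ fraction of the points. Distinct secrets agree on at most a $d/q$ fraction, so Fact 1 gives $|\mathcal L|\le4/\theta$. Call a source $(\ell,g)$ *rich* if $g$ agrees with $h$ on at least $\eta q$ points of $\ell$. By Fact 1, each line carries at most $2/\eta$ rich sources. Call a rich source *unexplained* if $g\ne P|_\ell$ for every $P\in\mathcal L$.

We claim that fewer than $\eta^2b$ lines carry an unexplained source. Let $D$ be the set of points at which $h$ agrees with some member of $\mathcal L$. Define $h'(a)=a_1^{d+1}$ on $D$, where $a_1$ is the first coordinate, and $h'(a)=h(a)$ elsewhere. Any secret agrees with $h'$ on fewer than $\theta q^m/2$ points outside $D$, and on at most $(d+1)q^{m-1}\le\theta q^m/2$ points inside $D$. So no secret has agreement $\theta$ with $h'$.

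An unexplained source agrees with $h$ on at most $d|\mathcal L|\le\eta q/2$ points of $D$. It therefore agrees with $h'$ on at least $\eta q/2$ points. If $\eta^2b$ or more lines carried such a source, then $h'$ would satisfy the hypothesis of Theorem 11 with $\sigma=\eta^3/2$. Some secret would then have agreement at least $\theta$ with $h'$, a contradiction. This proves the claim.

At each target $(a,h(a))$, apply Lemma 6(2) to the blocks of those $P\in\mathcal L$ with $P(a)=h(a)$. These blocks cover all rich in-neighbors except the unexplained ones. Summing over $a$ gives three contributions:

- The prices contribute at most $q^m(4/\theta)(2\delta B)=\eta qb$.
- Sources of $S$ that are not rich contribute at most $\eta qb$.
- Unexplained sources contribute at most $(\eta^2b)(2/\eta)q=2\eta qb$.

This proves (9).

**Arbitrary targets.** Let $|I|\le q^m$, and let $\lambda(a)$ count the targets of $I$ at the point $a$. Then $\mathbb E\lambda\le1$ and $\lambda\le q$. Call a point $a$, and the targets of $I$ at it, *heavy* if $\lambda(a)>\Lambda$.

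The targets of $I$ that are not heavy lie in the graphs of $\Lambda$ functions. By (9), they contribute at most $4\Lambda\eta qb=\epsilon qb$ to the sum in (4).

At most an $\epsilon/2$ fraction of the points are heavy. Call a line *crowded* if it has more than $\epsilon q$ heavy points. By Fact 2 and Chebyshev's inequality, a uniform line is crowded with probability at most $2/(\epsilon q)$. Fact 2 also gives $\mathbb E[\bar\lambda^2]\le2$.

At each heavy target, apply Lemma 6(2) to the blocks of the crowded lines through its point. By the Cauchy–Schwarz inequality and (8), the prices total at most
$$\frac5\delta\sum_{\ell\text{ crowded}}q\,\bar\lambda(\ell)\ \le\ \frac{5qb}{\delta}\sqrt{\frac{4}{\epsilon q}}\ \le\ \epsilon qb .$$
A source on any other line has at most $\epsilon q$ heavy neighbors, so such sources add at most $\epsilon qb$. Altogether,
$$\sum_{y\in I}f_y(S)\le3\epsilon qb=BK_0/\Gamma .\qquad ∎$$

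### A.6 Proof of Theorem 3

Put $r=C+3$. If $K\le r$, the claim holds because $R\ge1$. Otherwise apply Proposition 9 with $K_0=K$ and $n_0=n$, and then Lemma 8 with $Q=n^{r-3}$. ∎

### A.7 Proof of Theorem 4

The upper bound is Theorem 2 with $r=1$. For the lower bound, we may assume that $\kappa$ exceeds any given constant depending on $C$, since $R\ge1$ and we may decrease $c$.

**Case $K\le\sqrt n$.** Here $\kappa=K$. Put
$$r=3C+3,\qquad n_0=\lfloor\sqrt n\rfloor,\qquad K_0=\lfloor K^{1/(5r^2)}\rfloor .$$
For large $\kappa$ we have $K_0>r$ and $n_0^3\ge n$. Also $n_0\ge K\ge K_0^{5r^2}$, so Proposition 9 applies. With $t=\lfloor K/K_0\rfloor$, we have $|X|+t|Y|\le Kn_0\le n$ and $n^C\le n_0^{r-3}$. Lemma 8 gives $R(n,K,n^C)\ge K_0/(2r)$, which is of the required form.

**Case $K>\sqrt n$.** Here $\kappa=n/K<\sqrt n$. Put $A=4C+7$ and choose a prime $q$ between $\kappa^{1/A}/4$ and $\kappa^{1/A}/2$. For large $\kappa$, the number $\Gamma=q^{1/c_1}/2$ is at least 2. Let $m$ be the largest integer with $2q^{2m+2}\le n$. Then $q^{2A}\le n<q^{2m+5}$, so $m\ge4C+5$.

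Apply Proposition 10 with $d=2$. We have $K_0=q^m\le K$ and
$$|X|+\lfloor K/K_0\rfloor\,|Y|\le n/2+Kq\le n .$$
Moreover, $8B|Y|\le8q^{2m+1}\le n$, while
$$|Z|=q^{(m+1)(m+2)/2}\ge q^{(2m+5)m/4}\ge n^{m/4}>n^{C+1}.$$
Lemma 8 gives $R(n,K,n^C)\ge\Gamma/2=\Omega(\kappa^{1/(Ac_1)})$. ∎

### A.8 Proof of Theorem 5

Take $c=1/(102c_1)$ and put $L=\log n/\log\alpha$, so that $L\ge1/c$. Choose a prime $q\in[\alpha^{2c_1},2\alpha^{2c_1}]$, and let $m$ be the largest integer with $2q^{3m}\le n$. Then $n\le q^{3m+4}$ and $q\le\alpha^{3c_1}$, which give
$$3m+4\ge L/(3c_1)\ge34 .$$
Hence $m\ge10$ and $m\ge L/(12c_1)\ge cL$.

Since $m\le\log n\le\alpha$, Proposition 10 applies with $d=m$ and $\Gamma=\alpha$. The scheme has $|X|+|Y|\le2q^{3m}\le n$. As $Q\le n^{2^m}$ and $m\ge10$,
$$8B|Y|Q\le q^{\,2m+4+(3m+4)2^m}<q^{\binom{2m}{m}}=|Z| .$$
Lemma 8 with $K=K_0=q^m$ gives $R(n,K,Q)\ge\alpha$. ∎
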